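# Lower Bounds for Proximal Identification by Kernel Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal ID algorithms transform interventional kernels with a short list of operations and store two kernels at a time. We prove lower bounds for algorithms with more operations or more stored kernels, assuming finite state spaces and operations that are valid on an open set of models. First, we construct graphs with $2n+3$ observed variables in which the interventional joint distribution of the outcome and one proxy is generically identified, yet every derivation through kernels has a step that needs at least $n$ d-separation statements. Hence no list of operations with boundedly many such hypotheses is complete. Second, for algorithms that intervene on one variable per round, we determine the exact number of kernel sequences needed in two families of graphs, whatever operations are used. In the first family this number is one plus the chromatic number of an arbitrary graph, and the existing operations attain it. In the second, which has $9r+2$ binary observed variables and a confounder with $8^r$ states, it is $3^r+1$.

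**Keywords.** proximal causal inference; identification; bridge functions; kernel operations; lower bounds

## 1 Introduction

Causal effects can be identified by very simple steps. If an interventional distribution is nonparametrically identified in a hidden variable DAG, it is obtained from district kernels, and each of these is reached by intervening on one variable after another. One operation, fixing, and one stored kernel per district suffice [Shpitser and Pearl, 2006; Huang and Valtorta, 2006; Richardson et al., 2023].

Proxies of a hidden confounder make further effects identifiable, through outcome bridge functions [Miao et al., 2018] or treatment bridge functions [Cui et al., 2024]. The proximal ID algorithm of Shpitser et al. [2023] adds one operation and a second sequence of kernels. Schott [2026] adds two more operations, one of which uses extended bridge functions to keep the proxies in the interventional joint distribution. He describes the resulting framework as a search among kernels. He notes that neither the selection of operations nor the use of two sequences need be optimal, and leaves the best search strategy open.

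We ask how far these two choices can be improved. Our lower bounds are proved by constructing pairs of causal models, so they also apply to operations that have not yet been proposed.

The closest incompleteness result we know is due to Kivva et al. [2026]. They show that do-calculus is incomplete when the input is an arbitrary collection of distributions. This concerns one fixed calculus, and their example is resolved by solving a single linear system. Our first result is closer in form to the theorem of Studený [1992] that conditional independence has no finite axiomatization, and it borrows from there the idea of using long cycles.

Section 3 defines two measures of the complexity of a derivation. In Section 4 we show that keeping a single proxy in the joint distribution can require a step with arbitrarily many d-separation hypotheses, even if any number of kernels may be stored and whole sets of variables may be intervened on at once. In Section 5 we consider algorithms that intervene on one variable per round. There, every additional kernel sequence identifies new effects, and exponentially many sequences can be necessary.

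## 2 Notation and conventions

All state spaces are finite. For disjoint sets $R,S$ of observed variables, the *kernel* $p(R\,\|\,S)$ lists the distribution of the potential outcome $R(s)$ for every value $s$. We say that it *contains* the variables in $R$, and we call $S$ its *intervention set*. In matrix formulas, capital letters index rows and columns. For example, $p(W,Z,a)$ has entries $p(w,z,a)$. A *fair sign* is a uniform variable on $\{-1,1\}$. Newly introduced random variables are independent of everything else.

## 3 Causal models and the derivation problem

**Definition 3.1** (Models). Our graphs are DAGs with observed variables $V$ and two kinds of parentless latent variables.

- The *proxied confounders* $U$ have prescribed state spaces, and every state has positive probability.
- The *nuisance variables* may have any finite state spaces.

The state spaces of $V$ are prescribed. A *model* is a nonparametric structural equation model with independent errors on the graph. The *distance* between two models is the largest total variation distance between their distributions of $(V(s),U)$, over all interventions $s$ including the empty one. A property is *generic* if it holds on an open dense set of models.

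Positivity and full-rank assumptions, which express completeness and the existence of bridge functions in the discrete setting, define open sets.

**Definition 3.2** (Determination). A family of kernels *determines* a kernel $K$ on a set $\mathcal O$ of models if any two models in $\mathcal O$ that agree on the family agree on $K$. If $p(V)$ determines $K$, then $K$ is *identified*. The word *nowhere* means "on no nonempty open set".

A *separation statement* is a d-separation $Q_1\perp Q_2\mid Q_3$, with $Q_1,Q_2,Q_3\subseteq V\cup U$, in the graph obtained by deleting the edges into some $S\subseteq V$ and out of some $S'\subseteq V$. This covers the independences read from mutilated graphs and from single world intervention graphs.

**Definition 3.3** (Local derivations). A list of kernels $K_0=p(V),K_1,\dots,K_T$ is a *$c$-local derivation* of $K_T$ at a model $\mathsf M$ of $\mathcal G$ if, for each $\tau\ge1$, there are at most $c$ separation statements, true in $\mathcal G$, with the following property. Whenever $\mathcal G'$ arises from $\mathcal G$ by adding zero or more nuisance variables and these statements remain true, the kernels $K_0,\dots,K_{\tau-1}$ determine $K_\tau$ on some neighborhood of $\mathsf M$ among the models of $\mathcal G'$.

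Consider any sound operation whose hypotheses are at most $c$ separation statements, ancestral relations within $V\cup U$, and open conditions satisfied by $\mathsf M$. All these hypotheses persist near $\mathsf M$ in $\mathcal G'$, so the operation gives a $c$-local step. Its arguments may be arbitrary sets, and it may have any number of inputs.

Under full-rank assumptions, the bridge operations `Obf`, `Tbf` and `Ebf` of Schott [2026] each use three separation statements. Fixing and the multiplication of two district factors each use one. Thus 1-local derivations suffice, at positive models, for the classical identification problem.

For our upper bounds we use the following three operations, which are valid under positivity [Richardson et al., 2023; Shpitser et al., 2023; Schott, 2026]. Descendants, districts and independences refer to the situation after intervening on $S$.

- `Fix`$(B)$ maps $p(R\,\|\,S)$ to $p(R\setminus B\,\|\,S\cup B)$, provided that the district of $B$ in the latent projection onto $R$ contains no proper descendant of $B$.
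- `Cut`$(B)$ sums out $B$ and its descendants and adds $B$ to the intervention set.
- `Obf`$_{W,Z}(B)$ is needed only when $Y,Z$ are descendants of $B$ and $X$ contains none. It then maps $p(Y,B,Z,X\,\|\,S)$ and $p(W,B,Z,X\,\|\,S)$ to $p(Y,X\,\|\,S\cup B)$. It is valid if, for some $U^*\subseteq U$, the matrices $p(U^*\mid Z,b,x\,\|\,s)$ and $p(W\mid U^*,x\,\|\,s)$ are invertible and
$$Y(b)\perp\!\!\!\perp B\mid U^*,X,\qquad W\perp\!\!\!\perp (Z,B)\mid U^*,X,\qquad Y\perp\!\!\!\perp Z\mid B,U^*,X.$$

**Definition 3.4** (Sequential schemes). A *sequential scheme of width $k$* on $\mathcal O$ consists of sets $\emptyset=S_0\subset\dots\subset S_T$, each adding one variable, and families $\mathcal F_\tau$ of at most $k$ kernels with intervention set $S_\tau$. We require that $\mathcal F_\tau$ determines every member of $\mathcal F_{\tau+1}$ on $\mathcal O$.

A successful run of Algorithm 1 of Schott [2026] is a scheme of width two on the models that satisfy its assumptions. Definition 3.4 places no restriction on how one family is computed from the previous one.

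> **Problem 1** (Complexity of proximal derivations). Is there a constant $c$ such that every generically identified kernel has a $c$-local derivation? If a kernel can be reached by a sequential scheme, how large must the width be?

## 4 Chains of bridge functions

### 4.1 Motivation

One pair of proxies carries information about a confounder from one side of a conditional independence to the other. If there are many proxies, most of which have dependent errors, this information may have to pass through several pairs in turn. Paths in the complement of the error graph play a similar role in Gaussian single-factor models [Stanghellini, 1997; Vicard, 2000]. We construct a path that is long and along which no useful kernel can be stored.

### 4.2 Setup and assumptions

Let $n\ge2$ and $N=2n+2$. The graph $\mathcal C_n$ has a treatment $A$ and an outcome $Y$ with values $\pm1$, and ternary proxies $Z_0,W_1,Z_1,\dots,W_n,Z_n$. One ternary proxied confounder $U$ is a parent of all observed variables. The only edge between observed variables is $A\to Y$. We arrange the observed variables in a cycle of *cells*, indexed modulo $N$:
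$$C_0=\{Y\},\qquad C_1=\{A,Z_0\},\qquad C_{2i}=\{W_i\},\qquad C_{2i+1}=\{Z_i\}\quad(1\le i\le n).$$
Any two cells that are not consecutive are *linked*: they have their own nuisance variable, whose children are the members of both cells. For $2\le b\le N-2$, the graph $\mathcal C_n^b$ has one more link, between cells $b$ and $b+1$.

We call a set of cells *connected* if its links connect it. A disconnected set splits into two parts such that each cell of one part is consecutive to each cell of the other. Since $N\ge6$, the disconnected sets of $\mathcal C_n$ are exactly
$$\{i,i+1\}\qquad\text{and}\qquad\{i-1,i,i+1\}.\tag{1}$$
The second has components $\{i\}$ and $\{i-1,i+1\}$.

**Assumption A.1** (Invertible proxies). The matrices $p(U,Z_0,a)$ for $a=\pm1$, and $p(W_i\mid U)$ and $p(U,Z_i)$ for $1\le i\le n$, are invertible.

This assumption is generic (Appendix I).

**Proposition 4.1** (Chained bridge formula). Under A.1,
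$$p(y,Z_n\,\|\,a)=p(y,Z_0,a)\,p(W_1,Z_0,a)^{-1}p(W_1,Z_1)\prod_{i=2}^n p(W_i,Z_{i-1})^{-1}p(W_i,Z_i),\tag{2}$$
with the factors ordered by increasing $i$. This is an $(n+1)$-local derivation.

*Proof.* We use the $n+1$ statements $C_i\perp C_{i-1}\cup C_{i+1}\mid U$, for odd $i$, in the graph without the edge out of $A$. Let $\rho$ be the row vector $p(Y(a)=y\mid U)$. The statements and consistency give
$$p(y,Z_0,a)=\rho\,p(U,Z_0,a),\qquad p(W_1,Z_0,a)=p(W_1\mid U)\,p(U,Z_0,a),$$
$$p(W_i,Z_j)=p(W_i\mid U)\,p(U,Z_j)\quad(j=i-1,i),\qquad p(y,Z_n\,\|\,a)=\rho\,p(U,Z_n).$$
The product in (2) therefore telescopes. No other independence was used, and A.1 is an open condition. ∎

For $0<i<n$, the partial product $\rho\,p(U,Z_i)$ is in general not the kernel $p(Y,Z_i\,\|\,A)$, because $Y$ and $Z_i$ are linked. We now show that this prevents any decomposition of (2) into small steps.

### 4.3 Observationally equivalent models

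Let $X_0=(Y(-1),Y(1))$, and let $X_i$ be the content of cell $i$ for $i\ge1$. A model is specified by the distributions of the latent variables and by the *cell mechanisms*, the conditional distributions of the $X_i$ given their latent parents. Every choice is realizable. For $X_0$ we use the error of $Y$ to draw the pair. For $X_1$ we absorb the required randomness into a common nuisance parent of $A$ and $Z_0$.

For each cell, choose a set $\mathcal B_i$ of functions of $X_i$ that, together with the constant 1, form an orthonormal basis under the uniform distribution. We take $\mathcal B_0=\{Y(1),Y(-1),Y(1)Y(-1)\}$ and $A\in\mathcal B_1$. A *monomial* with *support* $J\neq\emptyset$ is a product $\psi=\prod_{i\in J}f_i$ with $f_i\in\mathcal B_i$. Its *moment* is
$$\mu_\psi(u)=\mathbb E[\psi\mid U=u].$$
Moments factor over the components of the support, since different components share no nuisance variable. The remaining moments are locally unconstrained.

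**Lemma 4.2** (Free moments). Take a model of $\mathcal C_n$ or $\mathcal C_n^b$ with strictly positive cell mechanisms. Every sufficiently small change of the moments with connected support is realized by a model of the same graph with the same $p(U)$. The distance between the two models tends to zero with the change.

The proof is in Appendix II. The parametrization by connected sets follows Drton and Richardson [2008], and the perturbation technique follows Evans [2018].

**Lemma 4.3** (Non-identification). Let $2\le b\le N-2$ and $3\le j\le N-1$. Every neighborhood of a model of $\mathcal C_n$, taken among the models of $\mathcal C_n^b$, contains two models that agree on $p(V)$ and on $p(Y,Z_0,W_1\,\|\,A)$ but not on $p(Y,C_j\,\|\,A)$.

*Proof.* By Appendix I, we may start from a model of $\mathcal C_n$ that has strictly positive cell mechanisms, satisfies A.1, and makes $1,\mu_{Y(1)},\mu_{Y(-1)}$ linearly independent. We obtain the second model from Lemma 4.2.

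Let $\Delta_\psi$ be the resulting change of $\mathbb E[\psi]$. The distribution of $(X_0,\dots,X_{N-1})$ changes by a constant multiple of $\sum_\psi\Delta_\psi\psi$. Two kinds of terms in this sum do not affect $p(V)$:
$$\text{monomials with the factor }Y(1)Y(-1),\qquad Y(a)(1-aA)\,\psi\ \text{ with }\psi\text{ supported in }\{3,\dots,N-1\}.\tag{3}$$
A term of the first kind vanishes when the unobserved potential outcome is summed out. A term of the second kind is zero on $A=a$, while on $A=-a$ the factor $Y(a)$ is summed out.

It therefore suffices to make the sum a combination of the terms (3), such that no monomial supported in $\{0,1,2\}$ occurs and $\Delta_{Y(1)f}\ne0$ for some $f\in\mathcal B_j$.

*Case $j\le N-2$.* We stay within $\mathcal C_n$. Cell $j$ is linked to cells 0 and 1. Fix $f\in\mathcal B_j$, add $\varepsilon$ to $\mu_{Y(1)f}$, and add $-\varepsilon$ to $\mu_{Y(1)Af}$. By (1), a moment with disconnected support is affected only if $j=N-2$. In that case $\mathbb E[Y(1)ff']$ changes by $\varepsilon\,\mathbb E[f']$ for each $f'\in\mathcal B_{N-1}$. We then also add $-\varepsilon\,\mathbb E[f']$ to $\mu_{Y(1)Aff'}$, whose support has four cells and is connected. The total change has the required form.

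*Case $j=N-1$.* We work in $\mathcal C_n^b$. Take $\lambda\ne1$ close to 1 and set
$$\lambda_i=\begin{cases}1,&0\le i\le b,\\ \lambda,&b<i\le N-1,\ i\text{ odd},\\ 1/\lambda,&b<i\le N-1,\ i\text{ even}.\end{cases}$$
To *rescale* a moment $\mu$ by $\kappa$ is to replace it by $\mathbb E\mu+\kappa(\mu-\mathbb E\mu)$. Rescale the moments with support $\{i\}$ by $\lambda_i$, and those with support $\{i-1,i+1\}$ by $1/\lambda_i$. Keep all other moments with connected support.

Then $\Delta_\psi=0$ whenever the support of $\psi$ is connected. If two moments are rescaled by $\kappa$ and $\kappa'$, the expectation of their product changes by $\kappa\kappa'-1$ times their covariance. So no triple in (1) contributes, and a pair $\{i,i+1\}$ can contribute only if $i=b$ or $i=N-1$. The pair $\{b,b+1\}$ is connected in $\mathcal C_n^b$. Only the support $\{N-1,0\}$ remains, where
$$\Delta_{Y(a)f}=(\lambda-1)\operatorname{Cov}(\mu_{Y(a)},\mu_f),\qquad f\in\mathcal B_{N-1}.$$
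This is nonzero for $a=1$ and some $f$, because $\mu_{Y(1)}$ is not constant and, by A.1, the functions $1$ and $\mu_f$ span all functions of $U$.

Finally, add to each $\mu_{Af}$ the function $\delta_f(u)$ defined by
$$\mathbb E[\delta_f]=0,\qquad \mathbb E[\mu_{Y(a)}\delta_f]=-a\,\Delta_{Y(a)f}\quad(a=\pm1).$$
It exists by linear independence and tends to zero as $\lambda\to1$. The support $\{N-1,1\}$ is a component of just one disconnected set, $\{N-1,0,1\}$. Hence this step changes only the expectations of $Y(1)Y(-1)Af$ and $Y(a)Af$. Since $\lambda_0=1$, it gives $\Delta_{Y(a)Af}=-a\,\Delta_{Y(a)f}$, as required. ∎

### 4.4 The lower bound

**Lemma 4.4** (Reach of one statement). A separation statement that holds in $\mathcal C_n$ fails in $\mathcal C_n^b$ for at most two values of $b$.

*Proof.* The statement $Q_1\perp Q_2\mid Q_3$ holds exactly when $Q_3$ separates $Q_1$ from $Q_2$ in the moral graph of the ancestors of $Q=Q_1\cup Q_2\cup Q_3$ [Lauritzen et al., 1990]. Let $S$ be the set whose incoming edges were deleted. Let $D$ be the set of cells in $\{2,\dots,N-1\}$ whose variable lies in $Q\setminus S$.

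Proxies have no children. Hence the children of the new nuisance variable in the ancestral graph are the cells in $\{b,b+1\}\cap D$. The moral graph gains at most one vertex, adjacent to these children and their parents, and no other edges.

If there is at most one such child, the neighbors of the new vertex are already pairwise adjacent. Suppose there are two and $D$ is connected. Then the old nuisance parents of the cells in $D$ form a connected set in the old moral graph. This set avoids $Q_3$, and every neighbor of the new vertex lies in it or is adjacent to it. In both situations, any path through the new vertex can be rerouted, so the statement remains true.

Failure therefore requires that $D$ is disconnected and contains $\{b,b+1\}$. By (1), this leaves at most two values of $b$. ∎

**Theorem 4.5** (No local derivation). Let $n\ge2$. In $\mathcal C_n$, the kernel $p(Y,Z_n\,\|\,A)$ is generically identified, with an $(n+1)$-local derivation. At no model is there an $(n-1)$-local derivation of any kernel $p(R\,\|\,S)$ with $Y,Z_n\in R$ and $A\in S$.

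*Proof.* The first claim is Proposition 4.1. Call $p(R\,\|\,S)$ *long* if $Y\in R$, $A\in S$ and $R$ contains a cell $j\ge3$. Every other kernel is a margin of $p(V)$ or of $p(Y,Z_0,W_1\,\|\,A)$.

Suppose an $(n-1)$-local derivation contains a long kernel, and let $K_\tau$ be the first one. There are $2n-1$ values of $b$. By Lemma 4.4, the statements of step $\tau$ exclude at most $2n-2$ of them, so they all hold in some $\mathcal C_n^b$. Lemma 4.3 gives, in every neighborhood, two models of $\mathcal C_n^b$ that agree on $K_0,\dots,K_{\tau-1}$ and differ on $K_\tau$. This contradicts Definition 3.3. ∎

**Corollary 4.6** (No complete list of bounded operations). Fix $c$ and any list of sound kernel operations whose hypotheses are at most $c$ separation statements, ancestral relations and open conditions. For $n>\max(c,1)$, these operations cannot derive the generically identified kernel $p(Y,Z_n\,\|\,A)$ in $\mathcal C_n$, whatever their order and however many kernels are stored.

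District factorization does not help, because $Y$ and $Z_n$ lie in one district under every latent projection.

## 5 Algorithms with several kernel sequences

### 5.1 Setup and assumptions

A mediator can make two proxies valid separately but unusable together. One proxy is affected by the mediator, so we must adjust for the mediator. The other is confounded with it, so we must not. The following graphs realize any pattern of such conflicts.

Let $\Gamma$ be a directed graph without loops on $[n]=\{1,\dots,n\}$, and partition $[n]$ into *groups*. Each group $g$ has a treatment $A_g$ and a proxied confounder $U_g$ with values in $\{\pm1\}^g$. Each $i$ has a treatment-inducing proxy $Z_i$, a mediator $M_i$ and an outcome-inducing proxy $W_i$. There is one outcome $Y$. All observed variables take values $\pm1$. The nuisance variables are $F_g$, $E_i$ and $L$. For $i\in g$, the parents are as follows.

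| Variable | Parents |
|---|---|
| $A_g$ | $U_g,\ F_g$ |
| $Z_i$ | $A_g,\ U_g,\ F_g$ |
| $M_i$ | $Z,\ E_i$ |
| $W_i$ | $U_g,\ E_i,\ L$, and $M_j$ for every arc $j\to i$ of $\Gamma$ |
| $Y$ | $A,\ M,\ U,\ L$ |

A letter without an index stands for all variables of that type, and $Z_g=(Z_i)_{i\in g}$.

The *target* is $p(Y\,\|\,A,M)$. Its district factorization has the single district $\{Y\}$ under every latent projection. A scheme *reaches the target* if $S_T\supseteq A\cup M$ and some member of $\mathcal F_T$ contains $Y$. The target is then a margin of that member.

A set $I\subseteq[n]$ is *independent* if it contains no arc of $\Gamma$. We write
$$K_Y=p(Y,A,Z\,\|\,M),\qquad K_I=p(W_I,A,Z\,\|\,M),\qquad \phi_{I,m}(u)=\mathbb E\Big[\prod_{i\in I}W_i(m)\,\Big|\,U=u\Big].$$
For a fixed group $g$, let $P_a=p(U_g,Z_g,A_g=a)$, and let $\pi$ be the column vector $p(U_g)$.

**Assumption A.2** (Positivity and completeness). We have $p(V)>0$, and $P_1$ and $P_{-1}$ are invertible for every group.

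Under A.2, the vector $q=P_1^{-1}\pi$ is the treatment bridge function. Put $\sigma(z)=\prod_{i\in g}z_i$. Generically, A.2 holds and $q^\top\sigma\ne0$ (Appendix I).

We construct nearby models with *switches*. A switch at a nuisance variable appends to it a flag, which is on with probability $t$, and any finite additional randomness. Its children keep their old equations, except for the changes we specify when the flag is on. A switch moves the model by at most $t$.

### 5.2 A bottleneck for every scheme

Parts (a) and (b) of the next lemma are local versions of the parity constructions of Shpitser and Pearl [2006].

**Lemma 5.1** (Forced order).

(a) If $M_i\in S$, and $R$ contains $W_i$ and a child $C$ of $M_i$, then $p(R\,\|\,S)$ is nowhere identified.

(b) If $Y\in R$, $A_g\in S$, $Z_l\notin S$ for some $l\in g$, and $M_i\notin S$ for some $i$, then $p(R\,\|\,S)$ is nowhere identified.

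(c) If $A_g\notin S$ and $Z_l\in S$ for some $l\in g$, then $p(V\setminus S\,\|\,S)$ nowhere determines the target.

(d) Kernels that do not contain $Y$ nowhere determine the target.

*Proof.* In each part we start in a given open set and take $t$ small enough to remain in it. The variables $\xi$ and $\theta$ are fair signs.

(a) A switch at $E_i$ supplies $\xi$ and sets $M_i=\xi$. A switch at $L$ supplies $\theta$ and makes $Y$ and all outcome-inducing proxies independent fair signs, with two exceptions:

- $C=\theta$ in the first model, and $C=\theta M_i$ in the second;
- if the flag of $E_i$ is also on, $W_i=\theta$ in the first model, and $W_i=\theta\xi$ in the second.

Suppose there is no intervention and the flag of $L$ is on. In both models, $C$ is a fair sign independent of $A,Z,M$ and the flags. Moreover, $W_i$ equals $C$ if the flag of $E_i$ is on, and is an independent fair sign otherwise. So the models agree on $p(V)$. After intervening on $M_i$, their values of $\mathbb E[W_iC]$ differ by $t^2$.

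(b) A switch at $F_g$ supplies $\xi$ and sets $A_g=\xi$. It sets $Z_l=1$ in the first model and $Z_l=\xi A_g$ in the second. Switches at $E_i$ and $L$ set $M_i=Z_l$ and $Y=M_i$. Without intervention the models coincide. Under an intervention on $S$, the difference of their means of $Y$ is a polynomial in $t$ that equals 1 at $t=1$. It is therefore nonzero for arbitrarily small $t$.

(c) We may assume $Y\notin S$, since otherwise (d) applies. We may also assume A.2 and $q^\top\sigma\neq0$. Let $\gamma=\varepsilon(P_1^\top)^{-1}\sigma$, with $\varepsilon>0$ so small that all entries lie in $[-1,1]$. A switch at $L$ makes the $W_i$ independent fair signs and gives $Y$ the conditional mean $\pm\gamma(U_g)\mathbf 1\{A_g=1\}$, with one sign for each model.

Intervene on $S$ and condition on the flag being on. Let $Z'=Z_g\setminus S$. The observed variables other than $Y$ depend on $U_g$ only through $(A_g,Z')$. Since $Z'$ omits $Z_l$,
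$$\mathbb E\big[\gamma(U_g)\mathbf 1\{A_g=1,Z'=z'\}\big]=\varepsilon\sum_{z\text{ extending }z'}\sigma(z)=0 .$$
So in both models $Y$ is a fair sign independent of the other observed variables, and the kernels agree. For $a_g=1$, the values of $\mathbb E[Y(a,m)]$ differ by $2t\,\pi^\top\gamma=2t\varepsilon\,q^\top\sigma\ne0$.

(d) A switch at $L$ sets $Y=1$ in one model and $Y=-1$ in the other. ∎

**Proposition 5.2** (Bottleneck). Suppose a sequential scheme reaches the target on a nonempty open set. Let $\tau$ be the last index at which $S_\tau$ contains no treatment. Then $M\subseteq S_\tau$, and every member of $\mathcal F_\tau$ is a margin of $K_Y$ or of some $K_I$ with $I$ independent. At least one member contains $Y$.

*Proof.* On the open set, all kernels of the scheme are identified, and every family determines the target. By Lemma 5.1(d), every family has a member containing $Y$. By (c), $S_\tau$ contains no $Z_l$. Applying (b) to a member of $\mathcal F_{\tau+1}$ that contains $Y$ gives $M\subseteq S_\tau$.

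By (a), a member of $\mathcal F_\tau$ that contains $W_i$ contains neither $Y$ nor any $W_j$ with $i\to j$. Any further variables in $S_\tau$ have no children, so intervening on them has no effect. ∎

**Lemma 5.3** (Missing moments). Let $\mathcal I$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets, and let $g$ be a group. Suppose that every model has a vector $v\ne0$ with
$$\sum_{u_g}v(u_g)\,\phi_{I,m}(u)=0\tag{4}$$
for all $I\in\mathcal I$, all $m$ and all values of the other confounders. Then $K_Y$ and the kernels $K_I$, $I\in\mathcal I$, nowhere determine the target.

*Proof.* In the given open set, choose a model that satisfies A.2 and in which the mechanism of $Y$ is strictly positive. Choose $v$ as in (4), and $z_0$ with $q(z_0)\ne0$. None of the changes below affects the functions $\phi_{I,m}$.

Let $\eta(u,a,m)=\mathbb E[Y(a,m)\mid U=u]$. We can add any sufficiently small function to $\eta$ by changing only the mechanism of $Y$. Fix $(a^*,m^*)$ with $a_g^*=1$, and put $\bar\eta(u_g)=\mathbb E[Y(a^*,m^*)\mid U_g=u_g]$. After adding a small multiple of $v$ to $\eta$, we may assume $v^\top\bar\eta\ne0$.

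A switch at $F_g$ sets $Z_g=z_0$ and draws $A_g=a$ with probability
$$\frac12+\frac{a\,\varepsilon\,v(U_g)}{t\,\pi(U_g)} .$$
From now on, $P_a$ and $q$ refer to this model at $\varepsilon=0$. For small fixed $t$, the $P_a$ remain invertible and $q(z_0)\ne0$. For small $\varepsilon$, the matrices become
$$P_a^\varepsilon=P_a+a\,\varepsilon\,v\,e_{z_0}^\top ,$$
where $e_{z_0}$ is a standard basis vector. Regard $\eta$ and $\phi_{I,m}$ as vectors in $u_g$, with their other arguments fixed. Replace $\eta$ by the solution $\eta^\varepsilon$ of
$$(P_{a_g}^\varepsilon)^\top\eta^\varepsilon=P_{a_g}^\top\eta.\tag{5}$$

The triples $(U_h,A_h,Z_h)$ of different groups $h$ are independent, and $(Y(a,m),W(m))$ is independent of $(A,Z)$ given $U$. Hence the given kernels depend on $\varepsilon$ only through $(P^\varepsilon_{a_g})^\top\eta^\varepsilon$ and the vectors $(P^\varepsilon_{a_g})^\top\phi_{I,m}$ with $I\in\mathcal I$, including $\phi_{\emptyset,m}=1$. By (4) and (5), these do not depend on $\varepsilon$.

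Averaging (5) over the other confounders and using $\pi=P_1q$ gives
$$\pi^\top(\bar\eta-\bar\eta^\varepsilon)=q^\top(P_1^\varepsilon-P_1)^\top\bar\eta^\varepsilon=\varepsilon\,q(z_0)\,v^\top\bar\eta^\varepsilon .$$
This is nonzero for small $\varepsilon\ne0$, so $\mathbb E[Y(a^*,m^*)]$ changes. ∎

The kernels that pass the bottleneck are all reached by fixing.

**Lemma 5.4** (Fixing the mediators). Suppose $p(V)>0$. Applying `Fix`$(M_1),\dots,$`Fix`$(M_n)$ to $p(Y,A,Z,M)$ gives $K_Y$. Applying them to $p(W_I,A,Z,M)$ gives $K_I$ if $I$ is independent.

*Proof.* If the kernel does not contain $W_i$, then $M_i$ has no bidirected edge in the latent projection. If it contains $W_i$, it contains no proper descendant of $M_i$. In both cases $M_i$ can be fixed. ∎

### 5.3 A strict hierarchy

Let all groups be singletons. Let $\Gamma$ be an undirected graph, each edge being read as two arcs, and let $\chi(\Gamma)$ be its chromatic number. There are $4n+1$ observed variables, and these and all proxied confounders are binary.

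**Assumption A.3** (Relevant proxies). No function $\phi_{\{i\},m}$ is constant.

**Theorem 5.5** (Chromatic width). For singleton groups, every sequential scheme that reaches the target on a nonempty open set has width at least $\chi(\Gamma)+1$. Under the generic assumptions A.2 and A.3, this width is attained by `Fix`, `Cut` and `Obf`, with the sequences started at margins of $p(V)$.

*Proof.* Take $\mathcal F_\tau$ from Proposition 5.2, and suppose that no member contains $W_j$. For $I\subseteq[n]\setminus\{j\}$, the function $\phi_{I,m}$ does not depend on $u_j$. Thus (4) holds with $v(u_j)=u_j$, and Lemma 5.3 contradicts the fact that $\mathcal F_\tau$ determines the target. So the members that do not contain $Y$ cover $[n]$ by independent sets, and there are at least $\chi(\Gamma)$ of them. A further member contains $Y$.

For the upper bound, take an optimal coloring. By Lemma 5.4, one sequence reaches $K_Y$, and one sequence for each color class $I$ reaches $K_I$. We then treat $A_1,\dots,A_n$ in order. Before step $j$, the intervention set is $M\cup\{A_l:l<j\}$. Each stored kernel contains $\{A_l,Z_l:l\ge j\}$, together with $Y$ or its own $W_I$.

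Apply `Obf`$_{W_j,Z_j}(A_j)$ to the first sequence, with $U^*=U_j$ and $X=\{A_l,Z_l:l>j\}$. The second input comes from the color class of $j$. To check the conditions, note that $(A_j,Z_j)$ is a function of $U_j$, $F_j$ and their own errors. Neither $F_j$ nor these errors enter $X$, $W_j$ or $Y(a_j)$ after the intervention on $M$. This gives the three independences. Since $X$ is independent of $(U_j,A_j,Z_j,W_j)$, the two matrices are invertible by A.2 and A.3.

Apply `Cut`$(A_j)$ to the other sequences. Every sequence loses exactly $A_j$ and $Z_j$. After step $n$, the first sequence holds the target. ∎

**Corollary 5.6** (Every further sequence helps). For every $k\ge2$, there is a graph with $4k+1$ binary observed variables whose target is generically reached with $k+1$ sequences and the existing operations, but is nowhere reached with $k$ sequences and any operations. For every $\varepsilon>0$, it is NP-hard to approximate the least generically sufficient width within a factor $|V|^{1-\varepsilon}$.

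*Proof.* For the first claim, take $\Gamma$ complete on $k$ vertices. For the second, use $|V|=4n+1$ and the theorem of Zuckerman [2007] that, for every $\varepsilon>0$, approximating the chromatic number of an $n$-vertex graph within $n^{1-\varepsilon}$ is NP-hard. ∎

In particular, the case $k=2$ is a problem with nine observed variables that three sequences solve and on which the algorithms of Shpitser et al. [2023] and Schott [2026] fail.

### 5.4 Pooled bridge functions and exponential width

Now let there be a single group. There are $3n+2$ observed variables, and $U$ has $2^n$ states, as many as $Z$. Split $[n]$ into blocks of sizes $c_1,\dots,c_r$. Let $\Gamma$ have the arc $j\to i$ whenever $j<i$ lie in the same block.

An independent set takes at most one vertex from each block, so there are $c_1\cdots c_r$ maximal independent sets. The function $\phi_{I,m}$ depends on $m$ only through the mediators that are parents of $W_I$. Let $\Phi$ have one row $\phi_{I,m}$ for each independent set $I$ and each value of those mediators. The $l$-th proxy of a block has $l-1$ mediator parents, so the number of rows is
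$$\prod_{s=1}^r\big(1+2^0+2^1+\dots+2^{c_s-1}\big)=2^n.\tag{6}$$
Thus $\Phi$ is square.

**Assumption A.4** (Pooled relevance). The matrix $\Phi$ is invertible.

This allows one bridge equation to be assembled from many kernels.

> **Pooled bridge function method** (`Pbf`$(A)$)
>
> **Input:** $K_Y$, and $K_I$ for every maximal independent set $I$.
>
> **Output:** $p(Y\,\|\,A,M)$.
>
> **Conditions:** Assumptions A.2 and A.4.

**Theorem 5.7** (Exponential width). In this graph, every sequential scheme that reaches the target on a nonempty open set has width at least $c_1\cdots c_r+1$. Under the generic assumptions A.2 and A.4, this width is attained by `Fix` and `Pbf`. With blocks of size three, there are $9r+2$ binary observed variables and the least width is $3^r+1$.

*Proof.* Take $\mathcal F_\tau$ from Proposition 5.2. Suppose that no member contains $W_{I^*}$ for some maximal independent set $I^*$. Let $\mathcal I$ consist of all other independent sets. This family is closed under taking subsets. By (6), it gives fewer than $2^n$ functions $\phi_{I,m}$, so some $v\neq0$ satisfies (4). Lemma 5.3 gives a contradiction. Hence every maximal independent set needs its own member, and a further member contains $Y$.

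Conversely, Lemma 5.4 supplies the inputs of `Pbf`. The entries of $\Phi P_a$ are
$$\mathbb E\Big[\prod_{i\in I}W_i(m)\,\mathbf 1\{Z=z,A=a\}\Big].$$
So $\Phi P_a$ and $\Phi\pi$ can be read from the kernels $K_I$. With $\eta(u)=\mathbb E[Y(a,m)\mid U=u]$, the vector $\eta^\top P_a$ can be read from $K_Y$. The bridge equation $h\,\Phi P_a=\eta^\top P_a$ has the unique solution $h=\eta^\top\Phi^{-1}$. Therefore $\mathbb E[Y(a,m)]=h\,\Phi\pi$, which determines the target. ∎

The same argument applies to the subfamily of $\mathcal F_\tau$ that is used to compute the next kernel containing $Y$. Thus one single operation must take at least $c_1\cdots c_r+1$ inputs. No family can have more than $2^{|V|}$ distinct members, so the worst-case least width, among targets that a sequential scheme can reach, is $2^{\Theta(|V|)}$.

## 6 Summary

For finite state spaces and operations valid on open sets of models, we answered both parts of Problem 1. No bound on the number of separation statements per operation gives a complete calculus of kernels. This holds already for one ternary proxied confounder and a joint distribution that retains one proxy. For algorithms that intervene on one variable per round, the number of kernel sequences gives a strict hierarchy, and the number needed can be exponential in the size of the graph.

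The bounds also show what a stronger algorithm must change. Theorem 4.5 does not apply to algorithms that store objects other than kernels, such as the partial products in (2). Nor does it exclude an operation that checks a whole path of independences at once. The results of Section 5 assume one new intervened variable per round.

Two questions remain open. Our exponential bound uses a confounder with exponentially many states, and we do not know whether confounders of bounded size can force superpolynomial width. We have also only located the base of the worst-case growth between $3^{1/9}$ and $2$.

## Appendix

### I Genericity of the assumptions

Assumptions A.1 to A.4 and the condition $q^\top\sigma\ne0$ are open. A finite intersection of open dense sets is open and dense, so we may treat them separately. Positivity is dense because every mechanism can be mixed with a uniform distribution. Each other condition says that certain polynomials do not vanish. We give a path of models, starting at a given model at $t=0$, along which these are polynomials in $t$ that are nonzero at $t=1$. The condition then holds for arbitrarily small $t$.

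*The graph $\mathcal C_n$.* Mix each cell mechanism, with weight $t$, with a strictly positive mechanism that depends only on $U$. Choose the latter so that at $t=1$ each proxy equals $U$ with probability $1/2$ and each other state with probability $1/4$, $A$ is an independent fair sign, and $1,\mu_{Y(1)},\mu_{Y(-1)}$ are linearly independent. The distribution of each cell given $U$ is affine in $t$. This gives A.1 together with the further properties used in Lemma 4.3.

*Assumption A.2 and $q^\top\sigma\ne0$.* A switch at $F_g$ sets $Z_g=U_g$ and draws $A_g=1$ with probability $1/(3+\sigma(U_g))$. The relevant polynomials are $\det P_1$, $\det P_{-1}$ and $\sigma^\top\operatorname{adj}(P_1)\,\pi$. At $t=1$, both matrices are diagonal and invertible, and $q=3+\sigma$. Hence $q^\top\sigma=2^{|g|}$.

*Assumption A.3.* A switch at $L$ sets $W_i=U_i$ for all $i$.

*Assumption A.4.* Assign distinct states $u_{I,m}$ of $U$ to the $2^n-1$ rows of $\Phi$ with $I\ne\emptyset$. A switch at $L$ selects one such row $(I,m)$ uniformly, together with signs $(\theta_i)_{i\in I}$ that are uniform subject to having product 1. It sets $W_i=\theta_i$ if $i\in I$, $U=u_{I,m}$ and the mediator parents of $W_i$ agree with $m$. Otherwise $W_i$ is an independent fair sign.

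Given the selected row, a nonempty product of proxies has mean zero unless it runs exactly over $I$ and all these conditions hold. In that case it equals 1. So at $t=1$, each row with $I\ne\emptyset$ is a positive multiple of the indicator of $u_{I,m}$. The remaining row is constant, so $\Phi$ is invertible.

### II Proof of Lemma 4.2

Let $\psi=\prod_{i\in J}f_i$ have connected support, and let $\delta(u)$ be small. Choose a spanning tree of links on $J$. Append a fair sign $\theta_e$ to the nuisance variable of each tree edge $e$. Choose functions $d_i(u)$ with $\prod_{i\in J}d_i=\delta$ and $|d_i|=|\delta|^{1/|J|}$. To the mechanism of each cell $i\in J$, add
$$\frac{d_i(u)\,f_i(x_i)}{|\mathcal X_i|}\prod_{e\ni i}\theta_e ,$$
where $\mathcal X_i$ is the state space of the cell. This term sums to zero over $x_i$, so the mechanism remains a strictly positive distribution for small $\delta$. The conditional mean of $f_i$ increases by $d_i\prod_{e\ni i}\theta_e$, and those of the other basis functions are unchanged.

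Cells are independent given the latent variables. To compute the new moment of a monomial, expand the product of the conditional means of its factors. Suppose a term uses the added parts of a nonempty proper subset of $J$. Some tree edge leaves this subset, so its sign occurs exactly once and the term has mean zero. Consequently $\mu_\psi$ increases by $\delta$. Every other moment that changes has support strictly containing $J$, and changes by $O(\max_u|\delta(u)|)$.

Treat the monomials with connected support in order of increasing support size, each time choosing $\delta$ to reach the desired moment. No step disturbs an earlier one. There are finitely many steps, so all corrections tend to zero with the desired change, and positivity is preserved. Finally, the moments and $p(U)$ determine the distribution of $(X_0,\dots,X_{N-1},U)$ continuously, and every $(V(s),U)$ is a function of these variables. ∎

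## References

Y. Cui, H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119, 2024.

M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70, 2008.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *Proceedings of UAI*, 2006.

Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

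T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.

C. Schott. Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007, 2026.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

I. Shpitser, Z. Wood-Doughty, and E. Tchetgen Tchetgen. The proximal ID algorithm. *Journal of Machine Learning Research*, 24, 2023.

E. Stanghellini. Identification of a single-factor model using graphical Gaussian rules. *Biometrika*, 84, 1997.

M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, 1992.

P. Vicard. On the identification of a single-factor model with correlated residuals. *Biometrika*, 87, 2000.

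D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
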